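# The limit of the multi-level corrections for parametric obstacle problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-level networks for parametric obstacle problems are trained on normalized differences of finite element solutions on consecutive grids. It is asked here whether these targets converge as the level grows. For P1 elements on uniform triangulations of the square and a smooth free boundary with nonvanishing curvature, the answer follows from the expansion
$$u_h=u+h^2w+h^{5/2}S_h+o(h^{5/2}),$$
which holds at the nodes, locally uniformly off the contact set. The function $w$ solves a linear problem with an explicit anisotropic boundary value on the free boundary. The function $S_h$ is an explicit oscillating series of the kind known from lattice point counting. The normalized corrections therefore converge with order exactly $1/2$, and Richardson extrapolation has order exactly $5/2$. Expansions are also proved for free boundaries with inflection points, and the discrete contact set is located up to $O(h^{3/2})$.

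## 1 Introduction

An elastic membrane pressed against an obstacle is the standard example of a free boundary problem. Its height $u$ satisfies
$$\min\{u-\varphi,\,-\nabla\cdot(\kappa\nabla u)-f\}=0\ \text{ in }D,\qquad u=0\ \text{ on }\partial D. \tag{1.1}$$
Eigel, Heiß and Schütte [6] learn the dependence of $u$ on parametric data $\kappa,f,\varphi$ with one convolutional network per grid. The network on level $\ell$ is trained on a normalization of the correction $c_\ell=u_{h_\ell}-u_{h_{\ell-1}}$. The argument for this decomposition uses only the size of $c_\ell$ and does not say what the fine networks have to represent. *Do the normalized corrections converge, to which limit, and how fast?*

For linear equations, such questions are answered by asymptotic error expansions [1]. For the obstacle problem, the available results are bounds. The maximum-norm error is $O(h^2|\log h|)$ by work of Baiocchi and Nitsche, and the free boundary is located up to $O(h|\log h|^{1/2})$, see [2] and the survey [15]. For obstacles of low regularity, second order can fail in $L^2$ [4]. Even for smooth data an expansion looks doubtful. The second derivatives of $u$ jump across a curve that ignores the grid, and in one dimension the coefficient of $h^2$ depends on the position of the free boundary in its cell.

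It is shown below that in the plane this dependence averages out. The closest earlier results concern optimal stopping in one space dimension. A shift of the stopping boundary given by ladder heights is known from Chernoff and Petkau [3] and Lai, Yao and AitSahlia [13]. Corrections of the value under time discretization were proved by Dupuis and Wang [5] and derived formally by Howison [11]. The flat profile in Section 4.1 adapts these ideas. The distinction between rational and irrational normals comes from boundary homogenization [7], and flat lattice solutions of a different free boundary problem appear in [8]. Poisson summation followed by stationary phase is the classical approach to lattice point problems [10]. No error expansion for the two-dimensional finite element obstacle problem appears to be known.

Main contributions:

- The scaled error $(u_h-u)/h^2$ converges to a function $w$ with the value $-\frac1{24}(\nu_1^4+\nu_2^4)\,\partial_\nu^2(u-\varphi)$ on the free boundary, where $\nu$ is the normal (Theorem 5.1).
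- For nonvanishing curvature, the next term is computed. Its order $5/2$ is attained for every such problem on every dyadic sequence of grids.
- The limit of the multi-level corrections and their exact rate of convergence follow (Corollary 5.3).
- The discrete contact set is the exact one enlarged by an explicit direction-dependent multiple of $h$, up to $O(h^{3/2})$ (Corollary 4.4).

## 2 Preliminaries

Let $D=(0,1)^2$ and $\kappa,f,\varphi\in C^\infty(\overline D)$, with $\kappa>0$ on $\overline D$ and $\varphi<0$ on $\partial D$. These are the data for one realization of the parameter. Constants may depend on them but not on the mesh size $h$, which is small and satisfies $1/h\in\mathbb N$. Write $\mathcal L=\nabla\cdot\kappa\nabla$, and let $r(x)$ be the distance to the corners of $D$.

The squares of the grid $h\mathbb Z^2$ are cut in direction $(1,1)$. Let $V_h\subset H_0^1(D)$ be the P1 space with hat functions $\lambda_x$. At interior nodes set
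$$\mathcal L_h\psi(x)=h^{-2}\sum_{|x'-x|=h}\kappa_{xx'}\big(\psi(x')-\psi(x)\big),\qquad f_h(x)=h^{-2}\int_Df\lambda_x ,$$
where $\kappa_{xx'}$ is the mean of $\kappa$ over the two triangles at the edge $xx'$. The stiffness matrix is $-h^2\mathcal L_h$. It is symmetric and obeys the discrete maximum principle.

The five-point Laplacian on $\mathbb Z^2$ is denoted by $\Delta_1$, and the simple random walk started at $0$ by $Z_n$. The Fourier transform is $\widehat F(\xi)=\int e^{-i\xi t}F(t)\,dt$. Besides standard elliptic theory, four classical results are used.

- **(T1)** Let $H$ be the first strictly positive value of a symmetric random walk with nondegenerate step $X$. Then $1-\mathbb Ee^{i\xi X}=c\,|1-\mathbb Ee^{i\xi H}|^2$ with a constant $c>0$ [9, XII.3, XVIII.3].
- **(T2)** For i.i.d. positive non-arithmetic steps with finite mean, the overshoot over the level $t$ converges in law as $t\to\infty$ [9, XI.4].
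- **(T3)** If $|\psi^{(j)}|\ge1$ on an interval, with $\psi'$ monotone when $j=1$, then $|\int e^{i\alpha\psi}|\le C_j|\alpha|^{-1/j}$ on that interval [16, VIII.1].
- **(T4)** Suppose grid functions $E_h$ and the difference quotients of $\mathcal L_hE_h$ of each order are bounded uniformly in $h$ on an open set. Then so are the difference quotients of $E_h$ on compact subsets [17].

## 3 Parametric obstacle problem

**Problem 3.1 (Discrete obstacle problem).** Find $u_h\in V_h$ with $\min\{u_h-\varphi,\,-\mathcal L_hu_h-f_h\}=0$ at all interior nodes.

Put
$$v=u-\varphi,\quad g=-f-\mathcal L\varphi,\quad v_h=u_h-\varphi,\quad g_h=-f_h-\mathcal L_h\varphi,\quad E_h=h^{-2}(u_h-u).$$
Then $\min\{v_h,\,g_h-\mathcal L_hv_h\}=0$ and $g_h=g+O(h^2)$.

**Assumption 3.2 (Regular free boundary).** The contact set $\Lambda=\{v=0\}$ is the closure of a nonempty open set with $C^\infty$ boundary $\Sigma$, and $g>0$ on $\Lambda$.

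For the classical obstacle problem in the plane, smoothness of the free boundary is generic [14].

Let $\Omega=D\setminus\Lambda$, and let $\nu$ be the unit normal of $\Sigma$ pointing into $\Omega$. Let $s$ be the signed distance to $\Sigma$, positive in $\Omega$, and $\bar x\in\Sigma$ the point closest to $x$. Primes on $\Sigma$ denote arc length derivatives, and the curvature $\mathcal K$ is defined by $\nu'=\mathcal Ky'$.

A point $y\in\Sigma$ is *rational* if $\nu(y)=p/|p|$ for some $p=p(y)\in\mathbb Z^2$ with coprime entries. The free boundary has *type* $m\ge2$ if all zeros of $\mathcal K$ have order at most $m-2$. Type 2 means that there are no zeros. For analytic data, $\Sigma$ is analytic [12] and hence of some type $m$.

The function $v|_\Omega$ is smooth up to $\Sigma$, where it vanishes together with its gradient. Therefore
$$v(x)=a(\bar x)\,q(s(x))+O(s_+^3),\qquad a=g/\kappa,\quad q(t)=\tfrac12t_+^2. \tag{3.1}$$
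In polar coordinates at a corner, $r^{7/4}\cos(\frac{15}8(\vartheta-\frac\pi4))$ is a barrier. Schauder estimates on dyadic annuli then give
$$|D^ju|\le C_jr^{7/4-j}\quad\text{in }\Omega. \tag{3.2}$$
Away from its pole, the same bound holds for the Dirichlet Green function $G(x,\cdot)$ of $-\mathcal L$ in $\Omega$. The Poisson kernel on $\Sigma$ is $P(x,y)=\kappa(y)\,\partial_{\nu(y)}G(x,y)$.

At interior nodes with $s>h$, Taylor expansion yields
$$\mathcal L_hu+f_h=h^2\tau+O(h^3r^{-13/4}),\qquad |\tau|+r|\nabla\tau|\le Cr^{-9/4}. \tag{3.3}$$
Here, with $\mathcal D=\partial_1^2+\partial_2^2+(\partial_1+\partial_2)^2$,
$$24\,\tau=\mathcal Df+\sum_{i=1}^2\Big[\partial_i^3(\kappa\partial_iu)+\partial_i(\kappa\partial_i^3u)+\partial_i\big((\mathcal D\kappa-\partial_i^2\kappa)\partial_iu\big)\Big].$$
If $\kappa$ is interpolated before assembly, as in [6], only the factor $\mathcal D\kappa-\partial_i^2\kappa$ changes, and all proofs remain valid.

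**Lemma 3.3 (A priori bounds).** It holds that $|E_h|\le Cr^{-1/4}$ at interior nodes. There is $C_0\ge2$ such that $v_h>0$ at nodes with $s\ge C_0h$ and $v_h=0$ at nodes with $s\le-C_0h$.

Appendix A.1 contains the proof. Assumption 3.2 is in force throughout.

## 4 Discrete boundary layer

### 4.1 Flat free boundaries

Fix a unit vector $\nu$. On functions of $t=\theta+\nu\cdot z$, the operator $\Delta_1$ acts as
$$\Delta_\nu\psi(t)=\sum_{i=1}^2\big[\psi(t+\nu_i)-2\psi(t)+\psi(t-\nu_i)\big].$$
Let $H\in(0,1]$ be the first strictly positive value of $\nu\cdot Z_n$, and set
$$\mu=\mathbb EH,\qquad \beta(\nu)=\frac{\mathbb EH^2}{2\mu}\in(0,\tfrac12],\qquad \gamma(\nu)=\frac{\nu_1^4+\nu_2^4}{24}.$$
The first step of the walk shows $\mu\ge1/(4\sqrt2)$. With independent copies $H_i$ of $H$, define the convex function
$$U_\nu(t)=\mu\sum_{n\ge0}\mathbb E\,(t-\beta-H_1-\dots-H_n)_+ ,$$
and put $e_\nu=U_\nu-q$, $\ \rho_\nu=\Delta_\nu U_\nu$ and $F_\nu(t)=t\,\Delta_\nu e_\nu(t)$.

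**Lemma 4.1 (Flat profile).**

1. For $t\le\beta$, one has $U_\nu=0$ and $1-\rho_\nu\ge\min\{1,\beta-t\}$. For $t\ge\beta$, one has $\rho_\nu=1$ and $U_\nu\ge\mu(t-\beta)$. In particular, $\min\{U_\nu,1-\Delta_\nu U_\nu\}=0$.
2. The function $e_\nu$ is 1-Lipschitz and bounded by $\frac12$, and $e_\nu(t)=\mathbb Ee_\nu(t-H)$ for $t\ge1$. For irrational $\nu$, it has a limit as $t\to\infty$.
3. The function $F_\nu$ vanishes outside $[-1,1]$, and $\widehat F_\nu(0)=\gamma(\nu)$. If $\xi\nu\in2\pi\mathbb Z^2\setminus\{0\}$, then $\widehat F_\nu(\xi)=\xi^{-2}e^{-i\xi\beta}$.

This is proved in Appendix A.2. For $\nu=(1,0)$ one finds $\beta=\frac12$ and $e_\nu(t)=-\frac12\operatorname{dist}(t,\mathbb Z)^2$ for $t\ge0$. This is the one-dimensional oscillation mentioned in the introduction.

### 4.2 Curved free boundaries

The next lemma bounds the influence of distant perturbations on a lattice solution near its contact set.

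**Lemma 4.2 (Stability).** Let $T\ge2$, $R\ge1$, $|\theta|\le T$ and $t_z=\theta+\nu\cdot z$. For $j=0,1$, suppose that
$$\min\{e^j+Q^j,\ b^j-\Delta_1e^j\}=0\quad\text{at all }z\in\mathbb Z^2\text{ with }|z|\le R,$$
and that $|e^1-e^0|\le\eta$ for $|z|\le R+1$. Let $\omega\geq 0$ be nondecreasing, and assume for $|z|\le R$ that

- $e^1=e^0$ if $t_z<-T$,
- $|Q^1-Q^0|+|b^1-b^0|\le\omega(|z|)$ if $|t_z|\le T$,
- $e^j+Q^j>0$ for both $j$ and $|b^1-b^0|\le\delta$ if $t_z>T$.

Then
$$|e^1(0)-e^0(0)|\le C_T\Big(\frac\eta R+\delta R+\sum_{1\le2^i\le2R}2^{-i}\omega(2^i)\Big).$$
In particular, for unit vectors $\nu,\tilde\nu$ and $|t|\le T$,
$$|e_\nu(t)-e_{\tilde\nu}(t)|\le C_T\,|\nu-\tilde\nu|\log\frac3{|\nu-\tilde\nu|}. \tag{4.1}$$

For a node $x$ near $\Sigma$, define the defect
$$d_h(x)=\big|E_h(x)-a(\bar x)\,e_{\nu(\bar x)}(s(x)/h)\big|.$$

**Theorem 4.3 (Boundary layer).** For every $T$, one has $d_h(x)\le C_Th^{1/2}$ at the nodes with $|s(x)|\le Th$. If the rational points of $\Sigma$ have arc length zero, then
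$$h\sum_{|s(x)|\le Th}d_h(x)=o(h^{1/2}).$$

**Corollary 4.4 (Discrete contact set).** A node $x$ near $\Sigma$ satisfies
$$u_h(x)=\varphi(x)\ \text{ if }s(x)\le h\beta(\nu(\bar x))-Ch^{3/2},\qquad u_h(x)>\varphi(x)\ \text{ if }s(x)\ge h\beta(\nu(\bar x))+Ch^{3/2}.$$

The proofs are given in Appendices A.3 and A.4.

## 5 Error expansion

### 5.1 Main result

Define
$$w(x)=\int_\Omega G(x,x')\tau(x')\,dx'-\int_\Sigma P(x,y)\,a(y)\,\gamma(\nu(y))\,dy .$$
Thus $-\mathcal Lw=\tau$ in $\Omega$, $w=0$ on the open sides of $D$, and
$$w=-\frac{g}{24\kappa}(\nu_1^4+\nu_2^4)\quad\text{on }\Sigma.$$
If $\mathcal K$ has no zeros, define with $p=p(y)$
$$S_h(x)=-\frac1{2\pi^2}\sum_{y\in\Sigma\text{ rational}}\frac{a(y)P(x,y)}{|p|^{5/2}|\mathcal K(y)|^{1/2}}\sum_{j\ge1}j^{-5/2}\cos\Big(2\pi j\Big[\frac{p\cdot y}h+|p|\beta(\nu(y))\Big]-\frac\pi4\operatorname{sgn}\mathcal K(y)\Big).$$
Each $p$ occurs once on each component of $\Sigma$. Hence the series converges absolutely, and $S_h$ is bounded and Lipschitz on compact subsets of $\Omega$, uniformly in $h$.

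**Theorem 5.1 (Error expansion).** Let $\Omega_0\subset\Omega$ be compact. The following expansions hold uniformly at the nodes in $\Omega_0$.

1. If the rational points of $\Sigma$ have arc length zero, then $u_h=u+h^2w+o(h^2)$.
2. If $\Sigma$ has type $m$, then $u_h=u+h^2w+O(h^{2+1/m})$.
3. If $\mathcal K$ has no zeros, then $u_h=u+h^2w+h^{5/2}S_h+o(h^{5/2})$.

If in case 3 the set $\Omega_0$ contains a disc, there is $c>0$ such that for all $h$
$$\max_{h'\in\{h,\,h/2,\,h/4\}}\ \max_{\Omega_0}|S_{h'}|\ge c. \tag{5.1}$$

The proof occupies Appendices A.5 to A.7.

**Example 5.2.** Let $\kappa=1$ and $\varphi=-(|x-x_c|^2-r_0^2)^2$, where $x_c$ is the center of $D$ and $0<r_0<\frac12$. Choose $f\le0$ supported in the disc $|x-x_c|<r_0$ such that $g>0$ on its closure. Then $u=\varphi$ on the disc and $u=0$ outside it, so $\tau=0$ and the scheme is exactly consistent away from $\Lambda$. Nevertheless $w$ is strictly negative, since it is harmonic with the values $-\frac13r_0^2(\nu_1^4+\nu_2^4)$ on the circle. The entire leading error comes from the free boundary.

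### 5.2 Multi-level corrections

Let $h_\ell=2^{-\ell}h_0$ and $c_\ell=u_{h_\ell}-u_{h_{\ell-1}}$. The *parity* of a node $x$ on level $\ell$ is the vector $\mathbf n=x/h_\ell \bmod 2\in\{0,1\}^2$.

**Corollary 5.3 (Limit of the corrections).** If $\Sigma$ has type $m$, then at the nodes of level $\ell$ in $\Omega_0$
$$h_\ell^{-2}c_\ell=-3w-\tfrac12\,\mathbf n^{\mathsf T}D^2u\,\mathbf n+O(h_\ell^{1/m}),$$
and at those of level $\ell-1$
$$\tfrac13(4u_{h_\ell}-u_{h_{\ell-1}})=u+O(h_\ell^{2+1/m}).$$
If $m=2$ and $\Omega_0$ contains a disc, neither $O$ can be replaced by $o$.

*Proof.* The points $x\pm h_\ell\mathbf n$ are nodes of level $\ell-1$, and $u_{h_{\ell-1}}(x)$ is the mean of the values there. Theorem 5.1 on a slightly larger set and Taylor's formula give both expansions. For $m=2$, the remainders are, up to smaller terms,
$$h_\ell^{1/2}\big(S_{h_\ell}-2^{5/2}S_{h_{\ell-1}}\big)\qquad\text{and}\qquad\tfrac43h_\ell^{5/2}\big(S_{h_\ell}-2^{1/2}S_{h_{\ell-1}}\big).$$
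In the maximum norm on a closed disc in $\Omega_0$, the number $\sigma=\limsup_\ell\|S_{h_\ell}\|$ is finite, and it is positive by (5.1). For $\theta>1$ it follows that $\limsup_\ell\|S_{h_\ell}-\theta S_{h_{\ell-1}}\|\ge(\theta-1)\sigma>0$. The uniform Lipschitz bound transfers this to the nodes. ∎

On $\Omega_0$, all fine networks therefore approximate the same four smooth fields, interleaved according to parity. The normalized correction on level $\ell$ predicts the one on every finer level up to $O(h_\ell^{1/m})$, by copying the value at the nearest node of the same parity.

## 6 Conclusion

The normalized multi-level corrections converge although the grids do not resolve the free boundary. Their limit contains a free boundary term without a counterpart in the linear theory. For nonvanishing curvature, the points with rational normal determine the exact rate.

The results hold for each realization that satisfies the stated assumptions. Uniformity in the parameter, singular free boundary points and higher dimensions are not treated. Assumption 3.2 has not been checked for the test cases of [6], and no numerical experiments were carried out.

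## Appendix A Proofs of the error expansion

### A.1 Proof of Lemma 3.3

*A barrier.* For the corner $0$, put $\sigma=x_1+x_2+Mh$ and $\psi=\sigma^{-1/4}(2-(x_1-x_2)^2\sigma^{-2})>0$. Direct computation gives
$$\Delta\psi\le-\tfrac{11}4\sigma^{-9/4},\qquad \mathcal L_h\psi=\kappa\Delta\psi+O(\sigma^{-5/4}+h^2\sigma^{-17/4}).$$
For large fixed $M$, this implies $-\mathcal L_h\psi\ge c\sigma^{-9/4}-C$. Add the four corner functions and a multiple of $e^M-e^{Mx_1}$. After scaling, the sum $\psi_h$ satisfies $0\le\psi_h\le Cr^{-1/4}$, and $-\mathcal L_h\psi_h\ge r^{-9/4}$ at interior nodes.

*Upper bound.* At all interior nodes, $\mathcal L_hv\le g_h+Ch^2r^{-9/4}$. There are three cases.

- For $s>h$, this is (3.3).
- For $0<s\le h$, take a smooth extension $\tilde v$ of $v|_\Omega$. It equals $\frac12as^2+O(|s|^3)\ge0$ near $\Sigma$. Hence $\mathcal L_hv\le\mathcal L_h\tilde v=g_h+O(h^2)$.
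- For $s\le0$, formula (3.1) and the bound $\Delta_\nu q\le\frac12$ on $(-\infty,0]$ give $\mathcal L_hv\le\frac12g+O(h)\le g_h$.

So $\bar v=v+Ch^2\psi_h\ge0$ satisfies $\mathcal L_h\bar v\le g_h$. Wherever $v_h>\bar v$, one has $\mathcal L_h(v_h-\bar v)\ge0$. The maximum principle yields $v_h\le\bar v$.

*Lower bound.* At interior nodes with $s>h$, one has $\mathcal L_h(v-v_h)\ge-Ch^2r^{-9/4}$. At all other nodes, $v-v_h\le Ch^2$. Thus $v-v_h\le Ch^2(1+\psi_h)$.

*Contact set.* Since $v\ge cs^2$ in $\Omega$, these bounds give $v_h>0$ for $s\ge C_0h$. Conversely, let $v_h(x_0)>0$ and $s(x_0)=-R<-h$. Maximize $v_h-c|x-x_0|^2$ over the nodes of the disc $\{|x-x_0|\le R\}\subset\Lambda$. At a maximizer $v_h>0$, so $\mathcal L_h(v_h-c|x-x_0|^2)>0$ there if $c$ is small. The maximizer therefore has a neighbor outside the disc. This gives $c(R-h)^2\le\max_\Lambda v_h\le Ch^2$, that is, $R\le Ch$. ∎

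### A.2 Proof of Lemma 4.1

Let $\chi(\xi)=\mathbb Ee^{i\xi H}$. Letting $\xi\to0$ determines the constant in (T1), and
$$\sum_{i=1}^2(2-2\cos\xi\nu_i)=\mu^{-2}|1-\chi(\xi)|^2. \tag{A.1}$$
Equivalently, $\Delta_\nu=D_+D_-$ with the compactly supported convolution operators
$$D_+\psi(t)=\frac{\mathbb E\psi(t+H)-\psi(t)}\mu,\qquad D_-\psi(t)=\frac{\psi(t)-\mathbb E\psi(t-H)}\mu .$$

*Part 1.* The series for $U_\nu$ telescopes to $D_-U_\nu=(t-\beta)_+$. Hence
$$\rho_\nu(t)=\mu^{-1}\big(\mathbb E(t-\beta+H)_+-(t-\beta)_+\big).$$
This equals $1$ for $t\ge\beta$. For $t\le\beta$, it is at most $(1-(\beta-t))_+$ because $H\le1$. The claims on $U_\nu$ are immediate from its definition.

*Part 2.* Since $D_-(t^2/2)=t-\beta$, the function $\tilde e=U_\nu-t^2/2$ satisfies $\tilde e(t)=\mathbb E\tilde e(t-H)$ for $t\ge\beta$. Its right derivative satisfies the same equation. For $t\ge0$, let $Y_t\in[\beta-1,\beta)$ be the first value below $\beta$ of the sequence $t-H_1-\dots-H_n$, $n\ge0$. Optional stopping gives
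$$\tilde e(t)=-\tfrac12\mathbb EY_t^2,\qquad \tilde e'(t+)=-\mathbb EY_t .$$
As $e_\nu=\tilde e$ on $[0,\infty)$ and $e_\nu=0$ on $(-\infty,0]$, the bounds and the averaging identity follow. For irrational $\nu$, (A.1) shows that $\chi(\xi)\ne1$ for $\xi\ne0$. So $H$ is non-arithmetic, and (T2) gives the limit.

*Part 3.* Both $\rho_\nu$ and $\Delta_\nu q$ equal $0$ for $t\le-1$ and $1$ for $t\ge1$, which gives the support of $F_\nu$. By (A.1), their derivatives have the Fourier transforms
$$B(\xi)=e^{-i\xi\beta}\,\frac{\chi(\xi)-1}{i\xi\mu},\qquad B_0(\xi)=\xi^{-2}\sum_i(2-2\cos\xi\nu_i)=|B(\xi)|^2,$$
and $\widehat F_\nu=\big((B-B_0)/\xi\big)'$.

By the choice of $\beta$, the probability density $\rho_\nu'$ has mean zero. So $B=1-c\xi^2+O(\xi^3)$ with real $c$. Comparison with $B_0=1-2\gamma\xi^2+O(\xi^4)$ gives $c=\gamma$, and hence $\widehat F_\nu(0)=\gamma$.

If $\xi\nu\in2\pi\mathbb Z^2\setminus\{0\}$, then $e^{i\xi H}=1$ almost surely, so $\chi(\xi)=1$ and $\chi'(\xi)=i\mu$. At this point $B=B_0=B_0'=0$ and $B'=e^{-i\xi\beta}/\xi$, which gives the last formula. ∎

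### A.3 Proof of Lemma 4.2

For $R'\ge1$, let $N_{R'}$ be the first time at which $|Z_n|>R'$ or $t_{Z_n}<-T$. Up to this time, $M_n=t_{Z_n}+T+1$ lies in $[0,R'+2T+2]$. The processes $M_n$, $M_n^2-n/2$ and $|Z_n|^2-n$ are martingales. Optional stopping gives
$$\mathbb EN_{R'}\le2(R'+2T+2)M_0\le C_TR',\qquad \mathbb P(|Z_{N_{R'}}|>R')\le\frac{\mathbb EN_{R'}}{R'^2}\le\frac{C_T}{R'}.$$
From any point of the strip $\{|t_z|\le T\}$, the walk reaches $\{t_z<-T\}$ by $\lceil3T\rceil$ steps in a suitable coordinate direction. So from any starting point, the expected number of earlier visits to the strip is at most $C_T$. By the strong Markov property, the expected number of visits to strip points with $|z|>2^{i-1}$ before $N_R$ is at most $C_T2^{-i}$.

Put $d=e^1-e^0$. Where $e^1+Q^1>0$, one has $-\Delta_1d\le b^0-b^1$. Where $e^1+Q^1=0$, one has $d\le Q^0-Q^1$. Before time $N_R$, the second case occurs only in the strip. Stop the walk at $N_R$ or at the first such point, whichever comes first. Dynkin's formula yields
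$$d(0)\le\eta\,\mathbb P(|Z_{N_R}|>R)+\delta\,\mathbb EN_R+\mathbb E\sum_{n<N_R}\omega(|Z_n|)\,\mathbf 1_{\{|t_{Z_n}|\le T\}}.$$
The estimates above bound the right-hand side as claimed. Exchanging the indices $0$ and $1$ bounds $-d(0)$.

For (4.1), assume $\epsilon=|\nu-\tilde\nu|\le1$. By Lemma 4.1, the triple
$$e^0=e_\nu(t_z),\qquad Q^0=q(t_z),\qquad b^0=1-\Delta_\nu q(t_z) \tag{A.2}$$
solves the lattice problem, and $b^0=0$ for $t_z\ge1$. Compare it with the triple for $\tilde\nu$, using $R=1/\epsilon$, $\eta=1$, $\delta=0$ and $\omega(|z|)=C_T\epsilon(1+|z|)$. ∎

### A.4 Proofs of Theorem 4.3 and Corollary 4.4

*Step 1: the uniform bound.* Fix a node $x$ with $|s(x)|\le Th$. Put $\nu=\nu(\bar x)$, $a=a(\bar x)$, $\theta=s(x)/h$ and $x_z=x+hz$. For $1\le R\le h^{-1/2}$ and $|z|\le R+1$,
$$|s(x_z)/h-t_z|\le Ch|z|^2\le C. \tag{A.3}$$
Compare (A.2) with
$$e^1(z)=\frac{E_h(x_z)}a,\qquad Q^1(z)=\frac{v(x_z)}{ah^2},\qquad b^1(z)=\Delta_1e^1(z)+\frac{(g_h-\mathcal L_hv_h)(x_z)}{a\,\kappa(x_z)}.$$
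This triple solves the lattice problem. Since $E_h$ is bounded near $\Sigma$ and the edge weights at $x_z$ equal $\kappa(x_z)+O(h)$,
$$b^1(z)=\frac{(g_h-\mathcal L_hv)(x_z)}{a\,\kappa(x_z)}+O(h).$$
Choose a large fixed $T'\ge T$. By (A.3), Lemma 3.3 and (3.3), the hypotheses of Lemma 4.2 for $|t_z|>T'$ hold with $\delta=Ch$.

For $|t_z|\le T'+1$, (3.1) and (A.3) give $Q^1=Q^0+O(h(1+|z|^2))$. For $|t_z|\le T'$, moreover, $\mathcal L_hv=a\kappa\Delta_1Q^1+O(h)$ and $g_h/(a\kappa)=1+O(h(1+|z|))$. Thus $\omega(|z|)=Ch(1+|z|^2)$ is admissible, and
$$d_h(x)\le C_T(\eta/R+hR),\qquad \eta=\max_{|z|\le R+1}|e^1-e^0|. \tag{A.4}$$
With $\eta\le C$ and $R=h^{-1/2}$, this is the first assertion.

*Step 2: irrational points.* Let $y_0\in\Sigma$ be irrational, and write $\nu_0=\nu(y_0)$, $a_0=a(y_0)$. Let the nodes $x=x(h)$ from Step 1 tend to $y_0$. The claim is that
$$\max_{|z|\le h^{-1/2}+1}\big|e^1(z)-e_\nu(s(x_z)/h)\big|\to0. \tag{A.5}$$
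Fix $\epsilon>0$, and let $e_\infty$ be the limit of $e_{\nu_0}$. Choose $T_1\ge C_0$ with $|e_{\nu_0}-e_\infty|\le\epsilon$ on $[T_1-1,T_1]$. By (4.1), $|e_\nu-e_\infty|\le2\epsilon$ on this interval for $\nu$ near $\nu_0$. The averaging identity in Lemma 4.1 extends this bound to $[T_1-1,\infty)$.

By Step 1, there is a small disc around $y_0$ such that, for small $h$, its nodes with $T_1-1\le s/h\le T_1$ satisfy $|E_h/a_0-e_\infty|\le3\epsilon$. At its nodes with $s>T_1h$, both $E_h$ and $\mathcal L_hE_h$ are bounded. For large $M_2$ and then large $M_1$, the function
$$\psi=|\cdot-\,y_0|^2+M_1(1-e^{-M_2s})$$
satisfies $\mathcal L_h\psi\le-1$ in the disc. The maximum principle gives $|E_h/a_0-e_\infty|\le3\epsilon+C_\epsilon\psi$ at its nodes with $s>T_1h$.

Since $\psi(y_0)=0$, the expression in (A.5) is at most $5\epsilon+o(1)$ where $s>T_1h$. Where $|s|\le T_1h$, it is $o(1)$ by Step 1 and (4.1). Where $s<-T_1h$, it vanishes. This proves (A.5).

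Now take $R=\epsilon h^{-1/2}$ with $0<\epsilon<1$. By (A.3), (A.5) and the Lipschitz bound for $e_\nu$, one has $\eta\le C\epsilon^2$ for small $h$. Then (A.4) gives $d_h(x)\le C_T\epsilon h^{1/2}$. Hence $d_h(x)=o(h^{1/2})$.

*Step 3: averaging.* For $y\in\Sigma$, let $\bar d_h(y)$ be the maximum of $d_h(x)$ over the nodes with $|s(x)|\le Th$ and $|\bar x-y|\le h$, or zero if there are none. Then $h\sum d_h\le C_T\int_\Sigma\bar d_h$. The functions $h^{-1/2}\bar d_h$ are uniformly bounded and tend to zero at every irrational point. Dominated convergence proves the second assertion of Theorem 4.3.

*Step 4: the contact set.* Apply the definition of $d_h$ at $x$ and its four neighbors, and use (4.1). This gives
$$h^2\mathcal L_hE_h(x)=g(\bar x)\,\Delta_\nu e_\nu(\theta)+O\Big(h|\log h|+\max_{|x'-x|\le h}d_h(x')\Big). \tag{A.6}$$
Together with (3.1) and Step 1, it follows for $|\theta|\le C_0$ that
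$$h^{-2}v_h(x)=aU_\nu(\theta)+O(h^{1/2}),\qquad (g_h-\mathcal L_hv_h)(x)=g(\bar x)(1-\rho_\nu(\theta))+O(h^{1/2}).$$
By Lemma 4.1, the first expression is positive for $\theta\ge\beta+Ch^{1/2}$. The second is positive for $\theta\le\beta-Ch^{1/2}$, which forces $v_h(x)=0$. Lemma 3.3 covers $|\theta|>C_0$. ∎

### A.5 Reduction to a lattice sum

For a function $\Phi$ on $\Sigma\times\mathbb R$ with bounded support, write $\mathcal S_h[\Phi]=h\sum_x\Phi(\bar x,s(x)/h)$, where the sum runs over the nodes near $\Sigma$.

**Lemma A.1.** Suppose that the rational points have arc length zero. Uniformly for nodes $x_0\in\Omega_0$,
$$E_h(x_0)=\int_\Omega G(x_0,\cdot)\,\tau-\mathcal S_h[\Phi]+o(h^{1/2}),\qquad \Phi(y,t)=a(y)P(x_0,y)F_{\nu(y)}(t).$$

*Proof.* Fix $\phi_1\in C_c^\infty(\mathbb R^2)$ with integral one and vanishing moments of orders $1$ to $5$. Put $\delta=h^{1/6}$ and $\phi=\delta^{-2}\phi_1((\cdot-x_0)/\delta)$.

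Near $\Omega_0$, the function $\mathcal L_hE_h=-h^{-2}(\mathcal L_hu+f_h)$ has bounded difference quotients of each order. By (T4) and the discrete Taylor formula, $E_h$ agrees on $\operatorname{supp}\phi$ and at $x_0$, up to $O(\delta^6)$, with a polynomial of degree at most five with bounded coefficients. By Poisson summation, the discrete moments of $\phi$ differ from the exact ones by $O(h)$. Therefore
$$E_h(x_0)=h^2\sum_xE_h\phi+O(h).$$

Let $\zeta=\int G(x,\cdot)\phi(x)\,dx$, so that $-\mathcal L\zeta=\phi$ in $\Omega$ and $\zeta=0$ on $\partial\Omega$. On a fixed neighborhood of $\Omega_0$, one has $\|\zeta\|_{C^1}\le C\delta^{-2}$ and $\|\zeta\|_{C^4}\le C\delta^{-5}$. Elsewhere $\zeta$ satisfies (3.2). The moment conditions give
$$\partial_\nu\zeta=\partial_\nu G(x_0,\cdot)+O(h)\ \text{ on }\Sigma,\qquad \int_\Omega\zeta\tau=\int_\Omega G(x_0,\cdot)\,\tau+O(h).$$

Extend $\zeta$ into $\Lambda$ with bounded $C^4$ norm. Then $\mathcal L\zeta=O(s^2)$ in $\Lambda$, and
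$$|\mathcal L_h\zeta+\phi|\le Ch^2(\delta^{-5}+r^{-9/4})$$
at interior nodes with $s\ge-C_0h$. At all other nodes $E_h=0$. The bound $|E_h|\le Cr^{-1/4}$ and the symmetry of $\mathcal L_h$ now yield
$$E_h(x_0)=-h^2\sum_x\zeta\,\mathcal L_hE_h+O(h).$$

Put $T=C_0+1$. Nodes with $s<-Th$ contribute nothing. For $s>Th$, one has $-\mathcal L_hE_h=\tau+O(hr^{-13/4})$ and $|\nabla(\zeta\tau)|\le C(\delta^{-2}+r^{-3/2})$. These nodes contribute $\int_\Omega\zeta\tau+O(h^{2/3})$.

At the $O(1/h)$ nodes with $|s|\le Th$, one has $\zeta=s\,\partial_\nu G(x_0,\bar x)+O(h^2)$. By (A.6) and the identity $g\,\partial_\nu G=aP$, they contribute
$$-\mathcal S_h[\Phi]+O\Big(h|\log h|+h\sum_{|s|\le(T+1)h}d_h\Big).$$
Theorem 4.3 completes the proof. ∎

### A.6 Proof of the expansions in Theorem 5.1

On a curve of finite type the rational points are countable, so Lemma A.1 applies in all three cases. It remains to evaluate $\mathcal S_h[\Phi]$. All estimates below are uniform in $x_0\in\Omega_0$.

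*Step 1: smoothing from above and below.* Let $h\le\epsilon\le\frac12$ and $L=\log(1/\epsilon)$. There are smooth functions $\Phi^-\le\Phi\le\Phi^+$, supported in $|t|\le2$, such that for every $y$
$$\int|\Phi^\pm-\Phi|\,dt\le C\epsilon^2L,\quad \int|\partial_t^2\Phi^\pm|\,dt\le C,\quad|\partial_y\Phi^\pm|\le CL,\quad|\partial_y^i\partial_t^j\Phi^\pm|\le C_{ij}\epsilon^{-2i-j}. \tag{A.7}$$
To construct them, put with $\nu=\nu(y)$
$$M(y,t)=C\Big(t^2+\sum_{i=1}^2\big[U_\nu(t+\nu_i)+2U_\nu(t)+U_\nu(t-\nu_i)\big]\Big).$$
Since $U_\nu$ is convex, $e_\nu$ is Lipschitz and $q''$ is bounded, $|\partial_t^2\Phi|\le\partial_t^2M$ as measures. For bounded $t$, both $\Phi$ and $M$ are Lipschitz in $t$ and have the modulus of continuity (4.1) in $y$.

Let $\Phi_\epsilon$ be the convolution of $\Phi$ in $t$ with an even mollifier supported in $[-\epsilon,\epsilon]$. Let $0\le\vartheta\le1$ be smooth, equal to one on $[-1,1]$ and supported in $[-2,2]$. The integral formula for second differences gives
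$$|\Phi_\epsilon-\Phi|\le N:=\epsilon\,\vartheta(\cdot/\epsilon)*\partial_t^2M=\epsilon^{-1}\vartheta''(\cdot/\epsilon)*M .$$
The first expression for $N$ shows $\int_{-2}^2N\,dt\le C\epsilon^2$. The kernel in the second is bounded in $L^1$, so $N$ inherits from $M$ the modulus in $y$ and the local $L^1$ bound on $\partial_t^2$.

Now mollify $\Phi_\epsilon\pm N$ in $y$ at scale $\epsilon^2$, which changes it by at most $C\epsilon^2L$. Then add $\pm C\epsilon^2L$ and multiply by $\vartheta(t)$. The resulting functions $\Phi^\pm$ enclose $\Phi$ and satisfy (A.7).

*Step 2: Poisson summation.* Apply Poisson's formula in the variable $x/h$ to $\Phi^\pm(\bar x,s/h)/(1+s\mathcal K(\bar x))$. The denominator cancels the Jacobian of the coordinates $x=y+ht\nu(y)$ and changes the sum by $O(h)$. Hence
$$\mathcal S_h[\Phi^\pm]=\sum_{k\in\mathbb Z^2}I_k+O(h),\qquad I_k=\int_\Sigma A_k(y)\,e^{-2\pi ik\cdot y/h}\,dy,$$
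where $A_k(y)=\widehat{\Phi^\pm}(y,2\pi k\cdot\nu(y))$.

In the variable $x/h$, the summed function has derivatives of order $n$ bounded by $C_n\epsilon^{-n}$, and its support has area $O(1/h)$. Together with Lemma 4.1, this gives
$$|I_k|\le C_n(\epsilon|k|)^{-n}\ \ (k\ne0),\qquad I_0=\int_\Sigma aP\gamma\,dy+O(\epsilon^2L). \tag{A.8}$$
The term $I_0$ supplies the boundary integral in the definition of $w$.

*Step 3: case 1.* Fix $\epsilon$. For $k\ne0$, the zeros of $k\cdot y'$ are rational points and thus form a closed null set. Integration by parts outside a small neighborhood of this set shows $I_k\to0$ as $h\to0$. By (A.8), $\sum_{k\ne0}I_k\to0$. Since $\mathcal S_h[\Phi^-]\le\mathcal S_h[\Phi]\le\mathcal S_h[\Phi^+]$, letting $\epsilon\to0$ proves case 1.

*Step 4: case 2.* Choose $\epsilon=h^{1/(2m-1)}$. For $k\ne0$, put $\alpha=|k|/h$ and $\psi(y)=k\cdot y/|k|$. From (A.7),
$$|A_k|\le\frac C{1+(k\cdot\nu)^2},\qquad |A_k'|\le CL+\frac{C|(k\cdot\nu)'|}{1+(k\cdot\nu)^2}.$$
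Because $\psi''=-\mathcal K\,k\cdot\nu/|k|$, the type condition and compactness give $\sum_{j=1}^m|\psi^{(j)}|\ge c$, uniformly in $k$. Moreover, the normal turns monotonically between the finitely many zeros of $\mathcal K$. So $\Sigma$ splits into a bounded number of arcs, independent of $h$, on each of which

- $\psi'$ and $k\cdot\nu$ are monotone, and $\psi'$ has no interior zero,
- $|\psi^{(j)}|\ge c$ for some $j\le m$,
- either $|k\cdot\nu|\le|k|/2$ throughout, or $|k\cdot\nu|\ge|k|/2$ throughout.

Orient such an arc $J$ away from the endpoint $y_*$ at which $|\psi'|$ is smallest. Let $\mathcal T(y)$ be the integral of $e^{-2\pi i\alpha\psi}$ from $y$ to the other endpoint. Then
$$\int_JA_ke^{-2\pi i\alpha\psi}=A_k(y_*)\mathcal T(y_*)+\int_JA_k'\,\mathcal T .$$
At arc length $\sigma$ from $y_*$, the value $|\psi'|$ is the maximum of $|\psi'|$ over the preceding subarc. A finite difference of order $j-1$ therefore shows $|\psi'|\ge c\sigma^{m-1}$. By (T3),
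$$|\mathcal T|\le C\min\{\alpha^{-1/m},\,(\alpha|\psi'|)^{-1}\},\qquad\int_J|\mathcal T|\le C\alpha^{-2/m}\log\alpha .$$

On arcs with $|k\cdot\nu|\le|k|/2$, one has $|\psi'|\ge\frac12$ and $\int_J|A_k'|\le CL$, so they contribute $O(L/\alpha)$. On the other arcs, $|A_k|\le C|k|^{-2}$ and $|A_k'|\le CL$. With a sum over the latter arcs,
$$I_k=\sum_JA_k(y_*)\mathcal T(y_*)+O(L\alpha^{-2/m}\log\alpha),\qquad |A_k(y_*)\mathcal T(y_*)|\le Ch^{1/m}|k|^{-2-1/m}. \tag{A.9}$$

Fix a small $\iota>0$. By (A.8), the frequencies $|k|>\epsilon^{-1}h^{-\iota}$ contribute $O(h)$. Over the remaining frequencies, the error terms in (A.9) add up to at most
$$Ch^{2/m}(\epsilon^{-1}h^{-\iota})^{2-2/m}|\log h|^2\le Ch^{\frac2{2m-1}-2\iota}|\log h|^2=o(h^{1/m}).$$
Likewise $\epsilon^2L=o(h^{1/m})$. The main terms in (A.9) are summable over $\mathbb Z^2$ and contribute $O(h^{1/m})$. This proves case 2.

*Step 5: case 3.* For $m=2$, the main terms divided by $h^{1/2}$ are dominated by $C|k|^{-5/2}$. It therefore suffices to evaluate them for fixed $k$. If $\psi'(y_*)\ne0$, then $\mathcal T(y_*)=O(h)$.

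The zeros of $\psi'$ are the rational points $y$ with $k=jp(y)$ for some $j\in\mathbb Z\setminus\{0\}$. Each is the endpoint $y_*$ of two arcs. The phase $-2\pi k\cdot y/h$ has second derivative $2\pi j|p|\mathcal K/h$ there. By stationary phase, the two values $\mathcal T(y_*)$ add up to
$$\Big(\frac h{|j|\,|p|\,|\mathcal K|}\Big)^{1/2}\exp\Big(-2\pi ij\,\frac{p\cdot y}h+\frac{i\pi}4\operatorname{sgn}(j\mathcal K)\Big)+O(h).$$
By Lemma 4.1 with $\xi=2\pi j|p|$ and by (A.7),
$$A_k(y)=\frac{a(y)P(x_0,y)}{4\pi^2j^2|p|^2}\,e^{-2\pi ij|p|\beta}+o(1).$$
Pairing $j$ with $-j$ gives $\sum_{k\ne0}I_k=-h^{1/2}S_h(x_0)+o(h^{1/2})$, for both $\Phi^+$ and $\Phi^-$. With Lemma A.1, this proves case 3. ∎

### A.7 Proof of (5.1)

Write $S_h(x)=\sum_y\mathfrak m_h(y)P(x,y)$. Since $|\mathfrak m_h(y)|\le C|p(y)|^{-5/2}$, the coefficient sequences form a relatively compact subset of $\ell^1$. Let $\Omega'$ be the component of $\Omega$ that contains the disc. Its boundary contains a closed curve of $\Sigma$, and hence a point $y_0$ with $\nu(y_0)=(1,0)$ and $\beta=\frac12$.

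Up to a nonzero factor independent of $h$, the coefficient $\mathfrak m_h(y_0)$ equals
$$\cos(\vartheta-\tfrac\pi4)+R_h,\qquad \vartheta=2\pi\operatorname{sgn}\mathcal K(y_0)\,\frac{(y_0)_1}h,\qquad |R_h|\le\sum_{j\ge2}j^{-5/2}<0.35 .$$
The cosine has modulus at least $\sin\frac\pi8>0.38$ unless $\vartheta\in I:=(-\frac{3\pi}8,-\frac\pi8)+\pi\mathbb Z$.

Halving $h$ doubles $\vartheta$. If both $\vartheta$ and $2\vartheta$ lie in $I$, then $2\vartheta\in(-\frac{3\pi}8,-\frac\pi4)+\pi\mathbb Z$, and so $4\vartheta\notin I$. Thus $|\mathfrak m_{h'}(y_0)|\ge c_0>0$ for at least one $h'\in\{h,h/2,h/4\}$.

If (5.1) failed, compactness would give $\mathfrak m\in\ell^1$ with $|\mathfrak m(y_0)|\ge c_0$ and $\sum_y\mathfrak m(y)P(\cdot,y)=0$ on the disc. By unique continuation, this sum vanishes in $\Omega'$. Divide it by $P(x,y_0)$ and let $x\to y_0$ along the normal. The standard estimate $P(x,y)\asymp s(x)|x-y|^{-2}$ for $y\in\Sigma\cap\partial\Omega'$ shows that the quotients are bounded and tend to zero for $y\ne y_0$. Hence $\mathfrak m(y_0)=0$, a contradiction. ∎
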